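\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Bt}{\tilde{\bm{B}}}

\begin{document}

\title{A Short Proof of the Universal Feature Selection Theorem under Weak Spherical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Tang and Han on universal feature selection with noisy observations and $\delta$-spherically symmetric attributes. Every information matrix has a deterministic left null vector, so $\delta$-spherical symmetry bounds the second moment of each entry by $\delta$. One change of measure then gives the whole theorem, including its equality clause, with an explicit residual that does not involve the noise. The proof also shows that the residual is at least of the order of the leading term, so the equality clause holds for all features. An example shows that the theorem fails if the null directions are left out of the symmetry condition. For pairwise nearest-mean decisions, we prove a version that does survive this change and does single out the singular vectors.
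\end{abstract}

\begin{IEEEkeywords}
Universal feature selection, error exponents, weak spherical symmetry, change of measure, local information geometry.
\end{IEEEkeywords}

\section{Introduction}

Features of data often have to be chosen before the inference task is known. In the model of \cite{hxzw,hmwz}, the task is to detect a weak attribute $U$ of $X$ or $V$ of $Y$, drawn at random from a rotation-invariant ensemble. Features are compared by their average error exponents, and this comparison leads to the singular value decomposition (SVD) of the canonical dependence matrix.

Tang and Han \cite[Theorem~3]{th} allow the observations to be noisy and replace rotation invariance by a second-moment condition, $\delta$-spherical symmetry. Their proof is the only one we know of. It reduces the decision to the least distinguishable pair of hypotheses, imports a local expansion of the binary error exponent from \cite{hmwz}, and averages a quadratic form. It tracks the symmetry deviation through matrix products and through the noisy channels, establishes an approximate Markov relation, and ends with Ky Fan's inequality \cite[Lemmas~4--8 and proof of Theorem~3]{th}.

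Our proof uses none of these steps. The symmetry condition compares every direction with every other, and in the direction $\sqrt{P_X}$ an information matrix vanishes. It is therefore small in all directions, and both sides of the asserted equality lie within the permitted residual of zero. Two ingredients are standard. The orthogonality of information vectors to $\sqrt{P_X}$ is a basic fact of local information geometry \cite{hmwz}. Bounding an error probability by passing to a measure under which the data are independent of the hypothesis is a classical converse technique; see, e.g., \cite{gun,vj}. What we add is the observation that together they imply the theorem.

The paper contains the following results:
\begin{itemize}
\item A self-contained proof of \cite[Theorem~3]{th}, in a non-asymptotic form with no noise terms in the residual (Theorem~\ref{thm:main}). The entire proof is in Section~\ref{sec:proof}.
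\item A direct proof that the SVD features are optimal for pairwise nearest-mean decisions, up to a residual that can be small relative to the leading term (Theorem~\ref{thm:pair}).
\item An example showing that the full theorem is false if the symmetry condition omits the null directions (Example~\ref{exa:triangle}).
\end{itemize}

\section{Preliminaries}

All alphabets are finite and fixed, logarithms are natural, and $\|\cdot\|_{\F}$ is the Frobenius norm. Let $Z$ have a strictly positive distribution $P_Z$, and write $\sqrt{P_Z}$ for the unit vector with entries $\sqrt{P_Z(z)}$. Given $\epsilon>0$ and a random variable $W$, the \emph{information matrix} $\bm{\Phi}^{Z|W}$ has columns $\phi_w$, $w\in\mathcal{W}$, where
\[
\phi_w(z)=\frac{P_{Z|W}(z\mid w)-P_Z(z)}{\epsilon\sqrt{P_Z(z)}}.
\]
We call $W$ an \emph{$\epsilon$-attribute} of $Z$ if $\|\phi_w\|\le1$ for all $w$, and we call $(P_W,P_{Z|W})$ its \emph{configuration}. Since probabilities sum to one,
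\begin{equation}
\label{eq:null}
\big(\sqrt{P_Z}\big)^{\T}\bm{\Phi}^{Z|W}=\bm{0}.
\end{equation}
Let $q_W=1-\max_wP_W(w)$, the least error probability in guessing $W$ without data.

Features $h^k=(h_1,\dots,h_k)^{\T}$ of $Z$ are \emph{normalized} if $h^k(Z)$ has mean zero and identity covariance. Their \emph{feature vectors} $\psi_j(z)=\sqrt{P_Z(z)}\,h_j(z)$ are then orthonormal. The \emph{canonical dependence matrix} of a pair $(X,Y)$ has entries
\[
\Bt_{X,Y}(y,x)=\frac{P_{X,Y}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.
\]
Its singular values are at most $1$. Indeed, for unit vectors $a,b$, the number $b^{\T}\Bt_{X,Y}\,a$ is the covariance of $a(X)/\sqrt{P_X(X)}$ and $b(Y)/\sqrt{P_Y(Y)}$, and both have second moment $1$.

\section{Problem Setup}

We work in the model of \cite{th}. The variables $U$ and $V$ are $\epsilon$-attributes of $X$ and $Y$, with configurations drawn from probability measures $\mu_U$ and $\mu_V$. Only noisy copies $\hat X\in\mathcal{X}$ and $\hat Y\in\mathcal{Y}$ are observed. The joint distribution is
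\begin{equation}
\label{eq:model}
P_{X,Y}\,P_{U|X}\,P_{V|Y}\,P_{\hat X|X}\,P_{\hat Y|Y},
\end{equation}
the marginals of $X,Y,\hat X,\hat Y$ are strictly positive, and the channel matrices are
\begin{equation}
\label{eq:channel}
\bm{P}_{\hat X|X}=\bm{I}+\eta_1\bm{T}_{\hat X|X},\quad
\bm{P}_{\hat Y|Y}=\bm{I}+\eta_2\bm{T}_{\hat Y|Y},
\end{equation}
with $\eta_1,\eta_2\ge0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Bt=\Bt_{\hat X,\hat Y}$.

Fix $1\le k<\min\{|\mathcal{X}|,|\mathcal{Y}|\}$ and normalized features $f^k$ of $\hat X$ and $g^k$ of $\hat Y$. From $N$ samples, i.i.d.\ given the attribute to be inferred, form
\[
\hat S^k=\frac1N\sum_{i=1}^Nf^k(\hat X_i),\qquad
\hat T^k=\frac1N\sum_{i=1}^Ng^k(\hat Y_i).
\]
Let $p_e^{U|\hat S}$ be the error probability in deciding $U$ from $\hat S^k$ for a given configuration, and set
\begin{equation}
\label{eq:exponent}
\bar E^{U|\hat S}=\lim_{N\to\infty}-\frac1N\,\E_{\mu_U}\big[\log p_e^{U|\hat S}\big].
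\end{equation}
Define the other three exponents likewise, and write
\[
\bar{\bm{E}}(f^k,g^k)=\big(\bar E^{U|\hat S},\bar E^{V|\hat S},\bar E^{U|\hat T},\bar E^{V|\hat T}\big).
\]
The proof in Section~\ref{sec:proof} applies to the minimum-error rule and to every other decision rule. It also applies if the limit in \eqref{eq:exponent} is replaced by an upper or lower limit.

Two nondegeneracy conventions are implicit in \cite{th}. First, $\log q_U$ and $\log q_V$ are integrable. Otherwise the expectation in \eqref{eq:exponent} is infinite for every $N$, because the minimum error probability is at most $q_U$ (respectively $q_V$). Second, neither information matrix is almost surely zero. Otherwise the attribute is independent of the data, and the equality below fails for every positive constant when $\delta=\eta_1=\eta_2=0$.

\begin{definition}[Weak spherical symmetry \cite{th}]
\label{def:wss}
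A random matrix $\bm{A}$ is \emph{$\delta$-spherically symmetric} if
\[
\Big|\E\big[(a^{\T}\bm{Q}_1^{\T}\bm{A}\bm{Q}_2b)^2\big]-\E\big[(a^{\T}\bm{A}b)^2\big]\Big|\le\delta
\]
for all deterministic unit vectors $a,b$ and orthogonal matrices $\bm{Q}_1,\bm{Q}_2$ of matching sizes.
\end{definition}

For constants $C_U,C_V$, put
\[
\bm{E}^*=\epsilon^2\Big(C_Uk,\ C_V\sum_{i=1}^k\sigma_i^2,\ C_U\sum_{i=1}^k\sigma_i^2,\ C_Vk\Big).
\]
The result to be proved is \cite[Theorem~3]{th}.

\begin{theorem}[Tang and Han 2026]
\label{thm:th}
In the model \eqref{eq:model}--\eqref{eq:channel}, let $\bm{\Phi}^{X|U}$ and $\bm{\Phi}^{Y|V}$ be $\delta$-spherically symmetric. There are positive constants $C_U,C_V$, independent of $\epsilon,\delta,\eta_1,\eta_2,k$ and $P_{\hat X,\hat Y}$, such that all normalized features satisfy
\begin{equation}
\label{eq:th}
\bar{\bm{E}}(f^k,g^k)\le\bm{E}^*+\mathrm{O}\Big(\epsilon^2\max_{i=1,2}\{\delta+\eta_i+\delta\eta_i\}\Big)
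\end{equation}
componentwise as $\epsilon\to0$. Equality holds in \eqref{eq:th} if, for each $i\le k$, the feature vectors of $f_i$ and $g_i$ are the right and left singular vectors of $\Bt$ for $\sigma_i$.
\end{theorem}

\section{Proof of the Feature Selection Theorem}
\label{sec:proof}

We use the positive constants
\begin{equation}
\label{eq:constants}
C_U=\frac{\E_{\mu_U}\big[\|\bm{\Phi}^{X|U}\|_{\F}^2\big]}{4|\mathcal{X}||\mathcal{U}|},\quad
C_V=\frac{\E_{\mu_V}\big[\|\bm{\Phi}^{Y|V}\|_{\F}^2\big]}{4|\mathcal{Y}||\mathcal{V}|}.
\end{equation}
They are the constants of \cite{th} at zero noise. They depend only on the laws of the two information matrices, which are held fixed as the other parameters vary. We prove Theorem~\ref{thm:th} in the following stronger form.

\begin{theorem}
\label{thm:main}
In the model \eqref{eq:model}, let $\bm{\Phi}^{X|U}$ and $\bm{\Phi}^{Y|V}$ be $\delta$-spherically symmetric, and let $L=\max\{|\mathcal{X}||\mathcal{U}|,|\mathcal{Y}||\mathcal{V}|\}$. Suppose that all values of $P_X$ and $P_Y$ are at least $4\epsilon^2$. Then, with the constants \eqref{eq:constants}, for all channels \eqref{eq:channel} and all normalized features,
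\begin{equation}
\label{eq:main}
\big\|\bar{\bm{E}}(f^k,g^k)-\bm{E}^*\big\|_\infty\le2L\delta\epsilon^2.
\end{equation}
\end{theorem}

\begin{remark}
The condition on $\epsilon$ holds for all small $\epsilon$, and $\delta\le\delta+\eta_i+\delta\eta_i$. Since \eqref{eq:main} is two-sided, it gives both the inequality and the equality clause of Theorem~\ref{thm:th}.
\end{remark}

The first lemma is the only place where symmetry is used.

\begin{lemma}
\label{lem:small}
If $\bm{\Phi}=\bm{\Phi}^{Z|W}$ is $\delta$-spherically symmetric, then $\E\big[\|\bm{\Phi}\|_{\F}^2\big]\le|\mathcal{Z}||\mathcal{W}|\,\delta$.
\end{lemma}

\begin{IEEEproof}
In Definition~\ref{def:wss}, take coordinate vectors $a=e_z$ and $b=e_w$, take $\bm{Q}_2=\bm{I}$, and choose $\bm{Q}_1$ with $\bm{Q}_1e_z=\sqrt{P_Z}$. The first expectation vanishes by \eqref{eq:null}, so $\E[\phi_w(z)^2]\le\delta$. Sum over $z$ and $w$.
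\end{IEEEproof}

The second lemma says that an attribute with a small information matrix is hard to infer, even from noiseless samples.

\begin{lemma}
\label{lem:converse}
Let $W$ be an $\epsilon$-attribute of $Z$ with a fixed configuration and information matrix $\bm{\Phi}$, where $4\epsilon^2\le\min_zP_Z(z)$. Let $Z^N$ consist of $N$ samples of $Z$, i.i.d.\ given $W$. Every estimate $\hat W$ with $W\leftrightarrow Z^N\leftrightarrow\hat W$ satisfies
\[
\Pr(\hat W\ne W)\ge q_W^2\exp\big(-2N\epsilon^2\|\bm{\Phi}\|_{\F}^2\big).
\]
\end{lemma}

\begin{IEEEproof}
Write $P=P_Z$ and $P_w=P_{Z|W}(\cdot\mid w)$. We have $|P_w-P|\le\epsilon\sqrt P\le P/2$ pointwise. Hence $P_w\ge P/2$, and
\begin{equation}
\label{eq:chi}
\begin{split}
\sum_z\frac{P(z)^2}{P_w(z)}&=1+\sum_z\frac{(P_w(z)-P(z))^2}{P_w(z)}\\
&\le1+2\epsilon^2\|\phi_w\|^2\le\exp\big(2\epsilon^2\|\bm{\Phi}\|_{\F}^2\big).
\end{split}
\end{equation}
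Let $r(w,z^N)=\Pr(\hat W\ne w\mid Z^N=z^N)$. For each $z^N$, the sum $\sum_wP_W(w)\,r(w,z^N)$ is an average of numbers $1-P_W(\hat w)$, so it is at least $q_W$. Average this over the product distribution $P^N$ and apply the Cauchy--Schwarz inequality. With all sums taken over $(w,z^N)$,
\begin{align*}
q_W^2&\le\Big(\sum P_W\,P^N\,r\Big)^2\\
&\le\Big(\sum P_W\,P_w^N\,r^2\Big)\Big(\sum P_W\,\frac{(P^N)^2}{P_w^N}\Big).
\end{align*}
The first factor is at most $\Pr(\hat W\ne W)$, since $r^2\le r$. The second equals $\sum_wP_W(w)\big(\sum_zP(z)^2/P_w(z)\big)^N$, which is at most $\exp(2N\epsilon^2\|\bm{\Phi}\|_{\F}^2)$ by \eqref{eq:chi}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:model}, $U\leftrightarrow X^N\leftrightarrow(\hat S^k,\hat T^k)$ is a Markov chain. Thus Lemma~\ref{lem:converse} applies to the error probability $p_e$ of deciding $U$ from either statistic. Taking logarithms, averaging over $\mu_U$ and using Lemma~\ref{lem:small},
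\[
0\le-\frac{\E_{\mu_U}[\log p_e]}{N}\le2L\delta\epsilon^2-\frac{2\,\E_{\mu_U}[\log q_U]}{N}.
\]
The same holds for $V$, with $Y^N$ in place of $X^N$. Letting $N\to\infty$ puts every component of $\bar{\bm{E}}(f^k,g^k)$ in $[0,2L\delta\epsilon^2]$.

Lemma~\ref{lem:small} also gives $C_U,C_V\le\delta/4$. Since $\sum_{i\le k}\sigma_i^2\le k\le L$, every component of $\bm{E}^*$ lies in the same interval. This proves \eqref{eq:main}, and with it Theorem~\ref{thm:th}.
\end{IEEEproof}

\begin{remark}
The bound $C_U\le\delta/4$ does not make $C_U$ depend on $\delta$. It restricts the values of $\delta$ for which a given ensemble satisfies the hypothesis. The proof works for any constants in $(0,\delta/4]$.
\end{remark}

\section{Symmetry without the Null Directions}
\label{sec:tangent}

Nothing in this section is needed for Theorem~\ref{thm:th}. We ask what remains true when symmetry is imposed only in directions orthogonal to $\sqrt{P_X}$, so that Lemma~\ref{lem:small} no longer applies. We treat $U$; the statements for $V$ follow by exchanging the two sides of the model.

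The \emph{nearest-mean rule} chooses the hypothesis under which the mean of the statistic is closest to its observed value. Ties count as errors. For two hypotheses, this is the midpoint threshold test analyzed in \cite[Appendix~A]{hxzw}. For fixed $u\ne u'$, let $E^{\hat S}_{u,u'}$ and $E^{\hat T}_{u,u'}$ be the $\mu_U$-averages of its error exponents in deciding between $u$ and $u'$ from $\hat S^k$ and from $\hat T^k$.

\begin{theorem}
\label{thm:pair}
Let $0<c\le1/2$ and $\tau\ge0$. Suppose that the columns $\phi_u,\phi_{u'}$ of $\bm{\Phi}^{X|U}$ satisfy
\begin{equation}
\label{eq:tangent}
\Big|\tfrac18\,\E_{\mu_U}\big[\langle a,\phi_u-\phi_{u'}\rangle^2\big]-c\Big|\le\tau
\end{equation}
for all unit vectors $a\perp\sqrt{P_X}$. Then, as $\epsilon\to0$,
\[
\big(E^{\hat S}_{u,u'},E^{\hat T}_{u,u'}\big)\le c\,\epsilon^2\Big(k,\sum_{i=1}^k\sigma_i^2\Big)+\mathrm{O}\big(\epsilon^2(\tau+\eta_1+\epsilon)\big),
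\]
with equality for the SVD features. The implied constant depends only on the alphabets, on $\bm{T}_{\hat X|X}$, and on a positive lower bound for $P_X,P_{\hat X},P_{\hat Y}$.
\end{theorem}

\begin{remark}
Definition~\ref{def:wss} says that $M(a,b)=\E[(a^{\T}\bm{\Phi}^{X|U}b)^2]$ varies by at most $\delta$ over unit vectors, and $4C_U$ is an average of values of $M$. Taking $b=(e_u-e_{u'})/\sqrt2$ therefore gives \eqref{eq:tangent} with $c=C_U$ and $\tau=\delta/4$. Unlike Definition~\ref{def:wss}, condition \eqref{eq:tangent} can hold with zero deviation and a positive constant, as it does in Example~\ref{exa:triangle}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pair}]
Let $(Z,h^k)$ be $(\hat X,f^k)$ or $(\hat Y,g^k)$, with feature vectors $\psi_j$. Put $m_u=\E[h^k(Z)\mid U=u]$ and $\Delta=\|m_u-m_{u'}\|$. Uniformly over configurations, $P_{Z|U}(\cdot\mid u)=P_Z+\mathrm{O}(\epsilon)$, and so $\Delta=\mathrm{O}(\epsilon)$. We first rederive the local expansion of \cite{hxzw,hmwz}, namely that the exponent for a given configuration is
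\begin{equation}
\label{eq:local}
\tfrac18\Delta^2\,(1+\mathrm{O}(\epsilon)).
\end{equation}
This is clear if $\Delta=0$. Otherwise, given $U=u$, an error occurs exactly when the sample mean of
\[
\xi=\langle h^k(Z)-m_u,\ m_{u'}-m_u\rangle/\Delta
\]
is at least $\Delta/2$. Cram\'er's theorem \cite[Section~2.2.1]{dz} states that, for bounded centered $\xi$, the probability of this event decays with exponent $\sup_{t\ge0}\{t\Delta/2-\log\E[e^{t\xi}]\}$. Here $\xi$ is uniformly bounded with variance $1+\mathrm{O}(\epsilon)$, so $\log\E[e^{t\xi}]=\frac12t^2(1+\mathrm{O}(\epsilon))$ on $[0,2\Delta]$. The function being maximized is concave, vanishes at $0$, and is negative at $2\Delta$ for small $\epsilon$. Its maximum is therefore attained in $[0,2\Delta]$ and equals \eqref{eq:local}. The same holds given $U=u'$.

Next define
\begin{equation}
\label{eq:aj}
a_j(x)=\frac{\E\big[h_j(Z)\,\mathbf{1}\{X=x\}\big]}{\sqrt{P_X(x)}}.
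\end{equation}
Then $a_j\perp\sqrt{P_X}$ because $h_j(Z)$ is centered, and $\|a_j\|\le1$ by Jensen's inequality. The Markov chain $U\leftrightarrow X\leftrightarrow Z$ gives $\Delta^2=\epsilon^2\sum_j\langle a_j,\phi_u-\phi_{u'}\rangle^2$. By \eqref{eq:tangent} and \eqref{eq:local}, the average exponent is
\[
c\,\epsilon^2\sum_{j=1}^k\|a_j\|^2+\mathrm{O}\big(\epsilon^2(\tau+\epsilon)\big).
\]
Since $\Pr(\hat X\ne X)=\mathrm{O}(\eta_1)$, replacing $X$ by $\hat X$ in \eqref{eq:aj} changes $a_j$ by $\mathrm{O}(\eta_1)$. The replacement turns $a_j$ into the unit vector $\psi_j$ if $Z=\hat X$, and into $\Bt^{\T}\psi_j$ if $Z=\hat Y$. It remains to apply Ky Fan's inequality \cite[Corollary~4.3.39]{hj}: for orthonormal $\psi_1,\dots,\psi_k$, we have $\sum_j\|\Bt^{\T}\psi_j\|^2\le\sum_{i\le k}\sigma_i^2$, with equality for the leading left singular vectors.
\end{IEEEproof}

The restriction to a pair of hypotheses and the choice of decision rule both matter.

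\begin{example}
\label{exa:triangle}
Let $X=Y=\hat X=\hat Y$ be uniform on $\{1,2,3\}$, with $\eta_1=\eta_2=0$, and let $U$ be uniform on three values. Let the $\phi_u$ be the vertices of an equilateral triangle inscribed in the unit circle of the plane $(\sqrt{P_X})^\perp$, rotated by a uniform angle. Then $M(a,b)$ is constant over unit vectors $a\perp\sqrt{P_X}$ and $b\perp\bm{1}$, and all normalized features are SVD features. However, there is no $C>0$ such that $\bar E^{U|\hat S}=Ck\epsilon^2+\mathrm{o}(\epsilon^2)$ for all normalized $f^k$, $k=1,2$. This is so both for the minimum-error rule and for the nearest-mean rule.
\end{example}

\begin{IEEEproof}
For a unit vector $b\perp\bm{1}$, the vector $\bm{\Phi}^{X|U}b$ has squared length $3/2$ and a uniform direction in the plane, so $M(a,b)=3/4$. The matrix $\Bt$ is the orthogonal projection onto this plane, which gives the second claim.

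For the minimum-error rule, choose $f_1$ such that $(f_1(1)-f_1(3))/(f_1(2)-f_1(3))$ is irrational. Then $\hat S^1$, like $\hat S^2$, determines the empirical distribution of the sample. The exponents for $k=1$ and $k=2$ are thus equal.

For the nearest-mean rule, the error event given $U=u$ is the union of the pairwise error events. Its exponent is therefore the minimum of \eqref{eq:local} over pairs. By Lemma~\ref{lem:converse} and bounded convergence, $\bar E^{U|\hat S}$ is the average of this minimum. For $k=2$, every pair has $\Delta^2=3\epsilon^2$. For $k=1$, some side of the triangle is within $\pi/6$ of being perpendicular to $\psi_1$, so some pair has $\Delta^2\le3\epsilon^2/4$. The exponent for $k=2$ is hence at least $4-\mathrm{o}(1)$ times that for $k=1$. In neither case does the ratio tend to $2$.
\end{IEEEproof}

\section{Discussion}

Theorem~\ref{thm:th} follows from the null vector \eqref{eq:null} and one change of measure, for all attribute alphabets, noise levels and decision rules. The proof also clarifies what the theorem says. Its hypothesis forces $C_U,C_V\le\delta/4$, so the residual is never of smaller order than the leading term, and the equality clause does not distinguish the SVD features from any others. In particular, the regime $\delta=\mathrm{o}(1)$ of \cite[Remark~1]{th} requires ensembles that shrink with $\epsilon$. The bound \eqref{eq:main} still holds there, and all four exponents are $\mathrm{o}(\epsilon^2)$.

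Example~\ref{exa:triangle} shows that any proof of the full statement must use the null directions in some way. In \cite{th}, the averaging lemma is stated for a deterministic pair of hypotheses but is applied to the least distinguishable pair, which depends on the configuration. Our proof selects no pair and does not need this step. For a fixed pair and the nearest-mean rule, Theorem~\ref{thm:pair} confirms the robustness proposed in \cite{th}: approximate isotropy of second moments and weak noise suffice for the SVD features to be nearly optimal.

\end{document}
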